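\documentclass[aps,prl,twocolumn,nofootinbib,amsmath,amssymb,letterpaper]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\expec}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{A short proof of the resolution limit for scaling exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a panel of cities or organisms can tell two scaling exponents apart is decided by a resolution limit recently found by Kirkley. Its derivation combines an expansion of the Kullback--Leibler divergence with three quoted theorems. Here we prove the whole result, quoting none of them, from one differentiation identity, one orthogonal projection, and the inequalities of Cauchy--Schwarz and Jensen. The limit emerges as an exact inequality at finite exponent separation, whether or not the noise is Gaussian. Completing a square then gives its dependence on the Hurst exponents, without limit theorems for Toeplitz matrices.
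\end{abstract}

\maketitle

Theories of metabolism and of cities predict that output $Y$ depends on size $N$ as $Y=CN^{\beta}$~\cite{West,Bettencourt}, and rival theories often disagree only in the second decimal of $\beta$. Kirkley~\cite{Kirkley} asked when data can settle such a disagreement if every system has its own unknown prefactor. The main result of that work is that exponents closer than $z/\sqrt{\cS}$ cannot be separated at $z$ standard errors by any method, where $\cS$ measures how much the sizes vary within systems relative to the noise. Generalized least squares (GLS) reaches this limit for Gaussian noise, which is the least favorable case.

The only derivation we know of is the original one. It expands the log density to second order, converts its Hessian to Fisher information, and eliminates the prefactors twice, once for the divergence and once for the fit. It also imports the Cram\'er--Rao bound~\cite{Lehmann}, the minimality of Gaussian Fisher information~\cite{Stam}, and a lower bound on testing errors~\cite{BH,Tsybakov}. The growth of $\cS$ with record length is then obtained from circulant approximations, Szeg\H{o}'s theorem~\cite{Gray}, and an efficiency theorem for long-memory noise~\cite{Samarov}.

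Here we give a shorter, self-contained proof. We compute how the mean of an arbitrary statistic responds when the data are translated, and read off the parts of the theorem by choosing the statistic. The limit itself then needs no expansion and no divergence.

The tools are classical, and our contribution is to arrange them so that little else is needed. Passing to a least favorable line of models is Stein's idea~\cite{Stein}, and the response identity is the one behind the Cram\'er--Rao bound. The closest general results are the bounds along paths of distributions of Derumigny and Schmidt-Hieber~\cite{Derumigny} and the response inequalities and speed limits of statistical physics~\cite{Dechant,Ito,MT}. The growth laws are instances of results of Grenander~\cite{Grenander}, Adenstedt~\cite{Adenstedt}, and Kolmogorov~\cite{Kolmogorov} (see also Ref.~\cite{Ginovyan}), and we prove the required cases directly.

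\textit{Model.---}System $i=1,\dots,m$ has log size $x_{it}$ and log output
\begin{align}\label{eq:model}
 y_{it}=c_i+\beta x_{it}+\xi_{it}
\end{align}
at times $t=1,\dots,T$, with $c_i$ unknown. As in Ref.~\cite{Kirkley}, we condition on the sizes and take the deviation vectors $\bm\xi_i$ to be independent, with mean zero, covariance $\bm\Sigma$, and a density $f$ that does not involve the parameters. That work differentiates $\ln f$ twice and leaves its regularity implicit. We assume that $f$ is positive and locally Lipschitz, with finite Fisher information $\cI(f)=\expec{\nabla\ln f\,\nabla^\top\ln f}$.

For a positive definite matrix $\bm M$, put
\begin{align}\label{eq:S}
 \tilde{\bm x}_i=\bm x_i-\frac{\bm 1^\top\bm M\bm x_i}{\bm 1^\top\bm M\bm 1}\,\bm 1,
 \qquad
 \cS=\sum_i\tilde{\bm x}_i^\top\bm M\tilde{\bm x}_i .
\end{align}
We write $\cS(\bm x,f)$ when $\bm M=\cI(f)$ and $\cS(\bm x,\bm\Sigma)$ when $\bm M=\bm\Sigma^{-1}$. The law of the data is $\cP_0$ at parameters $(\{c_i\},\beta)$ and $\cP_{\bm a}$ at $(\{c_i+a_i\},\beta+\delta\beta)$. Among the latter, $\cP_*$ is the one that moves the mean of each $\bm y_i$ by $\delta\beta\,\tilde{\bm x}_i$, with $\bm M=\cI(f)$.

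\textit{The resolution limit.---}The theorem has four parts. Together they contain Eqs.~(2)--(4) of Ref.~\cite{Kirkley} and the accompanying claims of optimality.

(i) \emph{The limit.} Let $A$ be any statistic, biased or not, whose mean square is locally bounded in the parameters. Let $\sigma_A$ be the supremum of its standard deviation on the parameter segment from $\cP_0$ to $\cP_*$. For every $\delta\beta$,
\begin{align}\label{eq:shift}
 |\expec{A}_*-\expec{A}_0|\le|\delta\beta|\sqrt{\cS(\bm x,f)}\;\sigma_A .
\end{align}
A separation of $z$ standard errors for all prefactors is therefore impossible below
\begin{align}\label{eq:limit}
 \delta\beta_{\min}=z/\sqrt{\cS(\bm x,f)} .
\end{align}
If $A$ is unbiased for $\beta$, then $\Var A\ge1/\cS(\bm x,f)$.

(ii) \emph{Worst case and attainment.} We have $\cI(f)\succeq\bm\Sigma^{-1}$, with equality exactly for Gaussian $f$, and $\cS(\bm x,f)\ge\cS(\bm x,\bm\Sigma)$. If some size varies over time, the GLS estimator is unbiased with variance $1/\cS(\bm x,\bm\Sigma)$ for every $f$. Thus $z/\sqrt{\cS(\bm x,\bm\Sigma)}$ is always achievable, and for Gaussian noise it cannot be improved.

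(iii) \emph{Tests.} The two error probabilities of any test of $\cP_0$ against $\cP_{\bm a}$ add up to at least $\frac12e^{-\KL(\cP_0\|\cP_{\bm a})}$.

(iv) \emph{Divergence.} Suppose that the score $\nabla\ln f$ is continuous in mean square under small translations. Then, as $\delta\beta\to0$,
\begin{align}\label{eq:KL}
 \inf_{\bm a}\KL(\cP_0\|\cP_{\bm a})=\tfrac12\cS(\bm x,f)\,\delta\beta^2+o(\delta\beta^2).
\end{align}
The remainder is $O(|\delta\beta|^3)$ if this continuity is Lipschitz, and is identically zero for Gaussian $f$. The leading term equals $z^2/2$ at $\delta\beta_{\min}$.

The proof is in SM Sec.~\ref{app:limit}. The condition in (iv) takes the place of the control on the Taylor remainder that Ref.~\cite{Kirkley} presumes. Its Lipschitz form holds whenever $\ln f$ has bounded second derivatives, as for Student or logistic noise. Some such condition is necessary for (iv), while (i)--(iii) need none.

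Two special cases follow from Eq.~\eqref{eq:S}. In a cross section $\tilde{\bm x}_i=0$, so $\cP_*=\cP_0$ and nothing can be resolved. For independent, identically distributed noise with scalar Fisher information $J_f$, the matrix $\cI(f)$ is $J_f$ times the identity. Then $\cS(\bm x,f)=J_fV$ with $V=\sum_{it}(x_{it}-\bar x_i)^2$, and GLS is the usual fixed-effects fit.

\textit{Two dynamical regimes.---}The record length needed for a given $\delta\beta$ is found by solving $\cS=z^2/\delta\beta^2$, so it remains to see how $\cS=\cS(\bm x,\bm\Sigma)$ grows with $T$. In this section averages are over the sizes, and $\simeq$ means that the ratio tends to one as $T\to\infty$.

First let the deviations be stationary, with variance $\sigma_\xi^2$, summable autocovariance, and spectral density $P>0$. Their correlation time $\tau$ is defined by $P(0)=\sigma_\xi^2(1+2\tau)$. If the log sizes have mean-square displacement $D\ell^{2H_x}$ at lag $\ell$, with $0<H_x\le1$, then
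\begin{align}\label{eq:stat}
 \expec{\cS}\simeq\frac{m\,c_G\,T^{1+2H_x}}{\sigma_\xi^2(1+2\tau)},
\end{align}
where $c_G=D/[(2H_x+1)(2H_x+2)]$.

Next let the deviations have stationary increments and mean-square displacement $\sigma_\eta^2\ell^{2H}$, with $0<H<1$. If the size increments are uncorrelated, with mean $g$ and variance $\sigma_g^2$, then
\begin{align}\label{eq:nonstat}
 \expec{\cS}\simeq\frac{m}{\sigma_\eta^2}\left[c_H\,g^2T^{2-2H}+\kappa_H\,\sigma_g^2T\right].
\end{align}
The finite positive constants $c_H$ and $\kappa_H$ depend only on $H$ and equal one at $H=1/2$.

Both laws are proved in SM Sec.~\ref{app:growth}, which also amends two side statements of Ref.~\cite{Kirkley}. For confined sizes ($H_x=0$) the growth is indeed linear in $T$, but the constant given there can fail when the deviations are correlated. Also, the range $1\le c_H\le1.02$ quoted there for all $H$ fails for small $H$. The two percent figure concerns $H\ge1/2$~\cite{Samarov,McLeod}, and we neither use nor rederive it.

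\textit{Conclusion.---}The resolution limit expresses the fact that a statistic cannot respond to a change of exponent faster than its own fluctuations allow. Starting from this fact shortens the proof and makes the limit exact at finite separation. The argument uses only that prefactor shifts form a linear subspace, so year effects can be included by enlarging that subspace. We have not revisited the subgroup limits or the empirical analyses of Ref.~\cite{Kirkley}.

\clearpage
\onecolumngrid
\appendix
\setcounter{secnumdepth}{3}

\begin{center}
\textbf{\large Supplemental Material for:\\[4pt]
A short proof of the resolution limit for scaling exponents}
\end{center}

\section{Proof of the resolution limit}\label{app:limit}

\subsection{Response identity}

Stack the panel into vectors in $\mathbb R^{mT}$ and measure the data from their mean under $\cP_0$. They then equal $\bm\xi$ under $\cP_0$ and $\bm\xi+\bm d$ under $\cP_{\bm a}$, where $\bm d_i=\delta\beta\,\bm x_i+a_i\bm 1$. Let $F=\prod_if(\bm\xi_i)$, let $\bm s=-\nabla\ln F$ be the score, and let $\expec{\cdot}$ denote averages under $F$. On any interval of $\theta$ where $\expec{A(\bm\xi+\theta\bm d)^2}$ is bounded,
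\begin{align}\label{eq:R}
 \frac{d}{d\theta}\expec{A(\bm\xi+\theta\bm d)}=\expec{A(\bm\xi+\theta\bm d)\;\bm d\cdot\bm s(\bm\xi)} .
\end{align}
To see this, multiply $\partial_\theta F(\bm y-\theta\bm d)=(F\,\bm d\cdot\bm s)(\bm y-\theta\bm d)$ by $A(\bm y)$ and integrate over $\bm y$ and $\theta$. Cauchy--Schwarz justifies exchanging the integrals, which gives Eq.~\eqref{eq:R} in integrated form. We may differentiate because the right side is continuous in $\theta$: translation is continuous in $L^2$ on any ball, and the exterior of a large ball contributes uniformly little, again by Cauchy--Schwarz.

\subsection{Gaussian worst case and attainment}

Taking $A=1$ and $A=\xi_{it}$ in Eq.~\eqref{eq:R} at $\theta=0$ gives $\expec{\bm s}=0$ and $\expec{\bm\xi\bm s^\top}=\bm I$. Hence
\begin{align}
 \cI(f)-\bm\Sigma^{-1}=\Cov(\bm s_i-\bm\Sigma^{-1}\bm\xi_i)\succeq0 .
\end{align}
Equality means that $-\nabla\ln f(\bm\xi_i)=\bm\Sigma^{-1}\bm\xi_i$ almost everywhere, that is, $f$ is Gaussian.

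Let $\cN$ be the subspace of panels that are constant in time within each system. In the inner product $(\bm u,\bm v)=\sum_i\bm u_i^\top\bm M\bm v_i$, Eq.~\eqref{eq:S} says that $\tilde{\bm x}$ is the component of $\bm x$ orthogonal to $\cN$. Therefore
\begin{align}\label{eq:proj}
 \cS=\|\tilde{\bm x}\|^2=\min_{\bm b\in\cN}\|\bm x+\bm b\|^2 .
\end{align}
The minimum increases with $\bm M$, so $\cS(\bm x,f)\ge\cS(\bm x,\bm\Sigma)$. For $\bm M=\bm\Sigma^{-1}$, the GLS fit is by definition the orthogonal projection of the outputs $\bm y$ of Eq.~\eqref{eq:model} onto $\mathbb R\bm x+\cN=\mathbb R\tilde{\bm x}\oplus\cN$. Its slope is $(\tilde{\bm x},\bm y)/\cS=\beta+(\tilde{\bm x},\bm\xi)/\cS$, and $(\tilde{\bm x},\bm\xi)$ has mean zero and variance $\|\tilde{\bm x}\|^2=\cS$. This proves (ii).

\subsection{The limit}

For the rest of this section $\bm M=\cI(f)$, so that $\bm d\cdot\bm s$ has mean zero and variance $\|\bm d\|^2$. The right side of Eq.~\eqref{eq:R} is then a covariance, and Cauchy--Schwarz gives
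\begin{align}\label{eq:speed}
 \left|\frac{d}{d\theta}\expec{A(\bm\xi+\theta\bm d)}\right|\le\|\bm d\|\sqrt{\Var A(\bm\xi+\theta\bm d)} .
\end{align}
Take $\bm d=\tilde{\bm x}$, so that $\theta$ is the change of exponent and $\|\bm d\|=\sqrt{\cS}$. Integrating from $0$ to $\delta\beta$ gives Eq.~\eqref{eq:shift}. For an unbiased estimator the left side of Eq.~\eqref{eq:speed} is $1$, so $\Var A\ge1/\cS$. This proves (i).

\subsection{Tests and the profiled divergence}

Put $R=F(\bm\xi-\bm d)/F(\bm\xi)$ and $K(\bm d)=-\expec{\ln R}=\KL(\cP_0\|\cP_{\bm a})$. A test that rejects $\cP_0$ with probability $\phi$ has total error $\expec{\phi+(1-\phi)R}\ge E$, where $E=\expec{\min(1,R)}$. Since $\expec{\max(1,R)}=2-E$, Jensen's inequality gives, as in Refs.~\cite{BH,Tsybakov},
\begin{align}\label{eq:BH}
 -K(\bm d)=\expec{\ln\min(1,R)}+\expec{\ln\max(1,R)}\le\ln[E(2-E)]\le\ln(2E).
\end{align}
This proves (iii).

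The hypothesis of (iv) is that $\epsilon(r)=\sup_{\|\bm d\|\le r}\expec{|\bm s(\bm\xi-\bm d)-\bm s(\bm\xi)|^2}^{1/2}$ tends to zero with $r$, and its Lipschitz form is $\epsilon(r)=O(r)$. For small $\bm d$ and $0\le\theta\le1$, let $k(\theta)=K(\theta\bm d)$. Integrating $\nabla\ln F$ along a segment gives $k(\theta)=-\int_0^\theta\expec{\bm d\cdot\bm s(\bm\xi-\theta'\bm d)}\,d\theta'$. By Eq.~\eqref{eq:R} with $A=\bm d\cdot\bm s$ and direction $-\bm d$, we have $k(0)=k'(0)=0$ and $k''(\theta)=\expec{\bm d\cdot\bm s(\bm\xi-\theta\bm d)\;\bm d\cdot\bm s(\bm\xi)}$. The last average is within $|\bm d|\,\|\bm d\|\,\epsilon(\|\bm d\|)$ of $\|\bm d\|^2$, so
\begin{align}\label{eq:quad}
 K(\bm d)=\tfrac12\|\bm d\|^2\left[1+O(\epsilon(\|\bm d\|))\right].
\end{align}
For Gaussian $f$, translation changes $\bm s$ by a constant, so $K(\bm d)=\frac12\|\bm d\|^2$ for all $\bm d$.

By Eq.~\eqref{eq:proj}, the shortest shift in $\delta\beta\,\bm x+\cN$ is $\bm d_*=\delta\beta\,\tilde{\bm x}$, with $\|\bm d_*\|^2=\cS\,\delta\beta^2$. This settles the Gaussian case. In general we must also exclude distant minimizers. If $K(\bm d)\to0$, Eq.~\eqref{eq:BH} forces $E\to1$, so $\Pr(\xi_{it}+d_{it}\le0)-\Pr(\xi_{it}\le0)\to0$ for all $i,t$. As $f>0$, this forces $\bm d\to0$. For small $\delta\beta$, Eq.~\eqref{eq:quad} therefore applies to every shift with $K(\bm d)\le K(\bm d_*)$, and shows that $\|\bm d\|\le2\|\bm d_*\|$. The infimum is thus $\frac12\|\bm d_*\|^2[1+O(\epsilon(2\|\bm d_*\|))]$. This proves (iv) and completes the proof of the theorem.

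\subsection{Two remarks on non-Gaussian noise}

Neither remark is needed above. First, (iv) is false without an extra hypothesis. Take independent noise with $\sqrt{f(\xi)}\propto e^{-\xi^2}[\max(\sin\xi,0)+\exp(-e^{\xi^4})]$. Its Fisher information is finite. However, any shift outside $2\pi\mathbb Z$ has infinite divergence, because of the periodic set on which $\sin\xi>0\ge\sin(\xi-d)$.

Second, testing errors can be bounded by $\cS$ alone, even for such noise, by the argument of Mandelstam and Tamm~\cite{MT}. For a nonconstant test, Eq.~\eqref{eq:speed} shows that $p(\theta)=\expec{\phi(\bm\xi+\theta\bm d_*)}$ obeys $|p'|\le z\sqrt{p(1-p)}$, where $z=|\delta\beta|\sqrt{\cS}$. So $\arcsin(2p-1)$ changes by at most $z$ on $[0,1]$, and for $z\le\pi$ the total error $p(0)+1-p(1)$ is at least $1-\sin(z/2)$. At $z=2$ this exceeds $0.158$, compared with $\frac12e^{-2}\approx0.068$ from (iii) for Gaussian noise.

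\section{Growth of $\cS$ in the two regimes}\label{app:growth}

Now $\bm M=\bm\Sigma^{-1}$, and $\cS_i$ denotes the contribution of system $i$. If $\bm w\cdot\bm 1=0$, then $\bm w\cdot\bm x_i=\bm w\cdot\tilde{\bm x}_i$. Completing the square about $\bm w=\bm\Sigma^{-1}\tilde{\bm x}_i$, which itself sums to zero, gives
\begin{align}\label{eq:dual}
 \cS_i=\max_{\bm w\cdot\bm 1=0}\left[2\,\bm w\cdot\bm x_i-\Var(\bm w\cdot\bm\xi_i)\right].
\end{align}
We can also complete the square in frequency. Write $\hat u(\omega)=\sum_tu_te^{-i\omega t}$ and $\oint=\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. If $\bm\zeta$ is stationary with spectral density $P$, and $1/P$ is integrable, Parseval's identity gives
\begin{align}\label{eq:square}
 2\,\bm w\cdot\bm u-\Var(\bm w\cdot\bm\zeta)=\oint\frac{|\hat u|^2}{P}-\oint P\left|\hat w-\frac{\hat u}{P}\right|^2 .
\end{align}
Dropping the last term bounds the maximum from above, and any trial $\bm w$ bounds it from below.

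\subsection{Stationary deviations}

In Eq.~\eqref{eq:dual} we may replace $\bm x_i$ by $\bm u=\bm x_i-\bar x_i\bm 1$. With the trial vector $\bm w=\bm u/P(0)$,
\begin{align}
 \oint|\hat u|^2\,\frac{2P(0)-P}{P(0)^2}\le\cS_i\le\oint|\hat u|^2\,\frac1P .
\end{align}
Both multipliers of $|\hat u|^2$ are continuous and equal $1/P(0)$ at $\omega=0$. For any $\rho>0$, they therefore differ from $1/P(0)$ by at most $\rho+C_\rho|1-e^{i\omega}|^2$. Applying Parseval's identity and summing over systems,
\begin{align}
 \left|\cS-\frac{V}{P(0)}\right|\le\rho V+C_\rho W,
 \qquad
 W=\sum_i\Big[(x_{i1}-\bar x_i)^2+(x_{iT}-\bar x_i)^2+\sum_{t=2}^T(x_{it}-x_{i,t-1})^2\Big].
\end{align}
Since $V=T^{-1}\sum_i\sum_{t<t'}(x_{it'}-x_{it})^2$, we have $\expec V=mD\sum_{\ell<T}(1-\ell/T)\ell^{2H_x}\simeq m\,c_GT^{1+2H_x}$. Meanwhile $\expec W\le mD(2T^{2H_x}+T)=o(\expec V)$. Letting $T\to\infty$ and then $\rho\to0$ proves Eq.~\eqref{eq:stat}. If the even function $P$ is twice continuously differentiable we may take $\rho=0$, and the relative error for steady growth is $O(1/T)$.

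For confined sizes, $\expec V\simeq m\sigma_s^2T$ with $\sigma_s^2$ the variance of the log size. Equation~\eqref{eq:dual} gives $V/\max P\le\cS\le V/\min P$. The growth is thus linear, and for white deviations Eq.~\eqref{eq:stat} holds with $c_G=\sigma_s^2$. With correlated deviations that constant can fail. For sizes drawn independently at each time, the trial vector $\bm u/\sigma_\xi^2$ gives $\expec{\cS}\ge m\sigma_s^2(T-2)/\sigma_\xi^2$, which rules out the factor $1/(1+2\tau)$ whenever $\tau>0$.

\subsection{Nonstationary deviations}

Weights on a record that sum to zero are the same as arbitrary weights on its $n=T-1$ increments. So Eq.~\eqref{eq:dual} reads $\cS_i=Q(\Delta\bm x_i)$, where $Q(\bm u)=\max_{\bm w}[2\,\bm w\cdot\bm u-\Var(\bm w\cdot\Delta\bm\xi_i)]$ is a quadratic form. With $\bm e_t$ the coordinate vectors, averaging over the sizes gives
\begin{align}\label{eq:split}
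 \expec{\cS}=m\Big[g^2Q(\bm 1)+\sigma_g^2\sum_{t=1}^nQ(\bm e_t)\Big].
\end{align}
The increments have spectral density $P\propto|1-e^{i\omega}|^2\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-1-2H}$. Indeed, this density gives a sum of $\ell$ consecutive increments a variance proportional to $\int_{\mathbb R}|1-e^{i\ell\omega}|^2|\omega|^{-1-2H}d\omega\propto\ell^{2H}$, and these variances determine the autocovariance. The term $j=0$ shows that $1/P\le C|\omega|^{2H-1}$ on $[-\pi,\pi]$, so Eq.~\eqref{eq:square} applies.

\emph{Random steps.} Define $\kappa_H=\sigma_\eta^2\oint1/P$. Equation~\eqref{eq:square} gives $0\le Q(\bm e_t)\le\kappa_H/\sigma_\eta^2$. Trigonometric polynomials are dense in $L^2(P\,d\omega)$, so for any $\rho>0$ there is a real cosine polynomial $h$, of some degree $L$, with $\oint P|h-1/P|^2<\rho$. The trial $\hat w=e^{-i\omega t}h$ fits in the record when $L<t\le n-L$, and gives $Q(\bm e_t)>\kappa_H/\sigma_\eta^2-\rho$. Hence $\sum_tQ(\bm e_t)\simeq\kappa_Hn/\sigma_\eta^2$.

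\emph{Drift.} Let $q_n=\sigma_\eta^2Q(\bm 1)/n^{2-2H}$. This sequence is bounded, since Eq.~\eqref{eq:square} gives
\begin{align}
 Q(\bm 1)\le C\int_0^\infty\min(n,\pi/\omega)^2\,\omega^{2H-1}d\omega\propto n^{2-2H}.
\end{align}
For weights that sum to zero, $\Var(\bm w\cdot\bm\xi_i)=-\frac12\sigma_\eta^2\sum_{t,t'}w_tw_{t'}|t-t'|^{2H}$. Substituting $\bm w=n^{1-2H}\bm v/\sigma_\eta^2$ in Eq.~\eqref{eq:dual}, with $x_{it}=t$, therefore gives
\begin{align}
 q_n=\max_{\sum_jv_j=0}\Big[2\sum_{j=0}^nv_jr_j+\frac12\sum_{j,l=0}^nv_jv_l|r_j-r_l|^{2H}\Big],
 \qquad r_j=j/n .
\end{align}
The bracket is continuous in the points $r_j$. Moving the optimal weights for $q_k$ to the nearest points of the grid of spacing $1/n$ thus shows that $\liminf_nq_n\ge q_k$ for every $k$. So $q_n$ converges to $c_H=\sup_kq_k$, which is finite and at least $q_1=1$.

Inserting both limits in Eq.~\eqref{eq:split} proves Eq.~\eqref{eq:nonstat}. At $H=1/2$ the increments are uncorrelated, so $Q(\bm u)=|\bm u|^2/\sigma_\eta^2$ and $c_H=\kappa_H=1$. Finally, for $n=3$ and $\bm v=(-1,-\frac13,\frac13,1)$ the bracket tends to $10/9$ as $H\to0$, so $c_H>1.1$ for small $H$.

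\end{document}
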